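# The sample complexity of exact recovery by minimum-norm ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a wide two-layer ReLU network with vanishing weight decay amounts to interpolating the data with weights of minimum norm. A basic question is how many samples this rule needs to return exactly a narrow network that generated the labels. Existing finite-sample guarantees cover only special configurations, such as orthogonal neurons with positive outer weights. We treat arbitrary teachers with $k$ neurons at pairwise angles at least $\Delta$, under Gaussian inputs in any dimension $d$. We show that $k^2d\Delta^{-3}\,\mathrm{polylog}(k/\Delta)$ samples suffice. We also show that $k^{2-o(1)}d\Delta^{-3}$ samples are necessary when $d$ is large and $\Delta\le k^{-o(1)}$, so none of the three exponents can be improved. In particular, and in contrast with compressed sensing, exact recovery does not occur at the parameter count $kd$.

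## 1 Introduction

Weight decay on a two-layer ReLU network of unbounded width is equivalent to an $\ell_1$ penalty over a continuum of neurons (Neyshabur et al., 2015; Bach, 2017). This equivalence is a standard explanation for why overparametrized networks learn simple functions. By analogy with compressed sensing, one expects the minimum-norm interpolant of data labeled by a narrow network to be that network, once the number of samples is comparable to its number of parameters.

This expectation has been confirmed for linear teachers and for a few configurations of neurons (Akiyama and Suzuki, 2021; Wang et al., 2025). To our knowledge, no sample bound for exact recovery was known for general teachers, whose neurons may be correlated, have mixed signs and outnumber the dimension. The theory of compressed sensing over continuous dictionaries does not apply, because it requires smooth features. Here we determine the worst-case sample complexity up to lower-order factors, and find that the kink of the ReLU changes the answer.

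Let $\sigma(t)=\max(t,0)$. A *network* is a finite sum $f(x)=\sum_p b_p\sigma(v_p\cdot x)$ with unit vectors $v_p\in\mathbb R^d$, and its *cost* is $\|b\|_1$. Up to rescaling of the neurons, this is half the squared Euclidean norm of all weights. The *teacher* is
$$f_*(x)=\sum_{j=1}^k a_j\sigma(w_j\cdot x),\qquad |w_j|=1,\quad a_j\ne0 .$$
It is *$\Delta$-separated* if the lines $\mathbb Rw_j$ make pairwise angles at least $\Delta$. Given independent $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, we study
$$\text{minimize }\|b\|_1\text{ over networks of any width, subject to } f(x_i)=f_*(x_i)\text{ for all } i. \tag{1}$$

**Main contributions.**

- Theorem 1 shows that $n=\tilde O(k^2d\Delta^{-3})$ samples suffice for every solution of (1) to equal $f_*$ on all of $\mathbb R^d$. The hidden logarithms do not involve $d$, and there is no condition on the signs or sizes of the $a_j$.
- Theorem 7 gives teachers for which $k^{2-o(1)}d\Delta^{-3}$ samples are necessary. Even orthonormal teachers with balanced signs need $\Omega(k^{3/2}d)$ samples.

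Section 2 reviews earlier work, Section 3 presents the upper bound and Section 4 the lower bound. Full proofs are in the appendices.

**Notations.** We write $s_j=\operatorname{sgn}a_j$ and $t_j=w_j\cdot x$. Expectations are over $x\sim\mathcal N(0,I_d)$, and $\mathbb P_m$ is the average over a batch of $m$ samples. The angle between $\mathbb Rw$ and the nearest line $\mathbb Rw_j$ is $\theta(w)$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants.

## 2 Related work

**Prior work on recovery by norm minimization.** Wang et al. (2025) give deterministic conditions under which convex reformulations of two-layer networks recover planted neurons. They prove a phase transition at $n=2d$ for a planted linear model, and verify their conditions for several neurons only in special configurations. Akiyama and Suzuki (2021) analyze the regularized problem for orthogonal teachers with positive outer weights. Closest to our setting, Zhou and Ge (2024) construct a dual certificate for separated teachers from high-degree Hermite polynomials, building on Zhou et al. (2021). Their certificate is for the population loss. Lemma 3 below is a Fourier analogue of it, and our main work is the passage to a finite sample. Zhong et al. (2017) recover well-conditioned teachers by a different method that uses the true width.

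**Prior work on certificates and ridge transforms.** Dual certificates for sparse measures were developed by de Castro and Gamboa (2012) and Candès and Fernandez-Granda (2014). For smooth random features, Tang et al. (2013) and Poon et al. (2023) obtain sample bounds nearly linear in the sparsity. Theorem 7 rules out such a bound for the ReLU when the dependence on $d$ is linear. Like Poon et al., we use the golfing scheme of Gross (2011). Karhadkar et al. (2024) bound the smallest eigenvalue of the neural tangent kernel by testing the hemisphere transform of a measure on separated points against an orthogonal family. Lemma 6 begins with an argument of this kind, with neurons in place of data points.

## 3 Exact recovery

**Theorem 1.** *Let $d\ge2$ and $\Delta,\epsilon\in(0,1]$, and let the teacher be $\Delta$-separated. If*
$$n\ \ge\ C\,\frac{k^2d}{\Delta^3}\,\log^{23}\!\Big(\frac{ek}{\Delta}\Big)\log\frac2\epsilon,$$
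*then with probability at least $1-\epsilon$ every solution of (1) equals $f_*$ on $\mathbb R^d$. Moreover, each of its neurons with $b_p\neq0$ has $v_p=\pm w_j$ and $\operatorname{sgn}b_p=s_j$ for some $j$.*

The sign of $v_p$ cannot always be determined, because $\sigma(t)-\sigma(-t)$ is linear. We have not optimized the power of the logarithm. The proof also controls approximate solutions.

**Corollary 2.** *On the same event, every network with $\max_i|f(x_i)-f_*(x_i)|\le\zeta$ satisfies*
$$c\sum_p|b_p|\,\theta(v_p)^2\ \le\ \|b\|_1-\|a\|_1+C\zeta\,k\Delta^{-2}\log^6(ek/\Delta).$$

### 3.1 Proof outline for Theorem 1

Let $\ell=C_0\log(ek/\Delta)$, where $C_0$ is a sufficiently large constant on which the implicit constants in the lemmas do not depend. Set
$$F=\frac\ell\Delta,\qquad H=\ell^4\sqrt k\,F^2,\qquad \kappa=\frac1{\ell^{12}k^2F^3},\qquad r_0=\frac{\kappa H}{\ell},\qquad m=\Big\lceil\frac{\ell^7d}\kappa\Big\rceil,$$
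and $\theta_0=\arctan(1/F)$. A quantity is *negligible* if it is $O(e^{-c\ell^2})$. Multiplying by fixed powers of $k$, $F$ or $1/\kappa$ preserves this property.

For a linear functional $L$ on functions of $x$, define
$$G_L(w)=L(|w\cdot x|),\qquad \mathbf m(L)=\big(L(x),\,L(\operatorname{sgn}(t_1)x),\dots,L(\operatorname{sgn}(t_k)x)\big).$$
We seek a certificate $L(f)=\sum_i\lambda_if(x_i)$ with
$$\mathbf m(L)=\beta^*:=(0,s_1w_1,\dots,s_kw_k),\qquad |G_L(w)|\le1-c\,\theta(w)^2\ \text{ for } |w|=1. \tag{2}$$
For $z\perp w_j$ let
$$R_{j,z}(x)=|t_j+z\cdot x|-\operatorname{sgn}(t_j)(t_j+z\cdot x)=2\big(-\operatorname{sgn}(t_j)\,z\cdot x-|t_j|\big)_+ .$$
If $\mathbf m(L)=\beta^*$, then
$$s_jG_L(w_j+z)=1+s_jL(R_{j,z}). \tag{3}$$
We measure $\beta=(\beta_0,\dots,\beta_k)\in(\mathbb R^d)^{k+1}$ in the norm
$$\|\beta\|_*=\max_{j\ge1}\max\{|\beta_0|,\ |\beta_j\cdot w_j|,\ |\beta_j^\perp|/F\},$$
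where $\beta_j^\perp$ is the component of $\beta_j$ orthogonal to $w_j$.

**1) Solve the population problem.** Ridge functions of frequency about $F$ interact negligibly across separated directions. We can therefore prescribe the moments one neuron at a time.

**Lemma 3.** *For each $\beta$ with $\|\beta\|_*\le1$ there is a function $q=q_\beta$ such that $E_q(f):=\mathbb E[qf]$ has the following properties.*

*(a) $\mathbf m(E_q)-\beta$ is negligible.*

*(b) $|G_{E_q}|\lesssim1$ on the unit sphere, and $|E_q(R_{j,z})|\lesssim F^2|z|^2$ for $|z|\le1/F$.*

*(c) If $\beta=\beta^*$, then $s_jE_q(R_{j,z})\le-cF^2|z|^2$ for $|z|\le1/F$. For unit $w$, we have $|G_{E_q}(w)|\le1-c$ if $\theta(w)\ge\theta_0$, and $s_jG_{E_q}(w)\ge-1/2$ if $w$ is within angle $\theta_0$ of $\pm w_j$.*

*(d) $\mathbb Eq^2\lesssim F^3\min(k,1+|\beta|^2)$. Also $q(x)=\int e^{i\xi\cdot x}d\nu(\xi)$ for a measure $\nu$ on $\{|\xi|\le2F\}$ of total variation $O(kF^2)$.*

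**2) Clear the neighborhoods of the teacher's hyperplanes.** Sampling $q$ directly does not work. A sample close to $\{t_j=0\}$ whose weight has sign $s_j$ creates a convex kink in $s_jG_L$ next to $w_j$. We remove the weight from slabs whose width grows with the local size of $q$, and spread it over nearby points. In the innermost slabs we insert weight of the favorable sign.

**Lemma 4.** *Let $q$ be as in Lemma 3. There are a function $\lambda$ and sets $A_1,\dots,A_k$ with the following properties, where $p_j=\lambda+s_jH\mathbf 1_{A_j}$.*

*(a) $\|\lambda\|_\infty\lesssim\sqrt kH$ and $\mathbb E\lambda^2\lesssim\ell kF^3$.*

*(b) The functional $D(f)=\mathbb E[(\lambda-q)f]$ has $\|\mathbf m(D)\|_*\lesssim1/\ell$, and $|G_D|\lesssim1/\ell$ on the unit sphere.*

*(c) $\mathbb P(A_j\mid t_j)\ge0.99$ whenever $|t_j|\le\kappa H$.*

*(d) $p_j=0$ where $|t_j|\le\kappa H$, and $|p_j|\le3|t_j|/\kappa$ everywhere. For all $y>0$,*
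$$\mathbb E\big[p_j^2\mathbf 1_{|t_j|\le y}\big]\lesssim H^2y,\qquad \mathbb E\big[|p_j-q|\mathbf 1_{|t_j|\le y}\big]\lesssim\ell^{-3}(\kappa H^2+F^2y).$$

**3) Pass to one batch of samples.** The inserted weight contributes a term linear in $|z|$ to (3). Together with the quadratic term of Lemma 3(c), it dominates the sampling error down to the scale $r_0$. Below that scale, very few of the other weighted samples can change their activation.

**Lemma 5.** *Fix $\beta$ with $\|\beta\|_*\le1$, and let $L(f)=\mathbb P_m[\lambda f]$. With probability $1-O(\ell^{-7})$, the following hold.*

*(a) $\|\mathbf m(L)-\beta\|_*\lesssim1/\ell$, and $|G_L-G_{E_q}|\lesssim1/\ell$ on the unit sphere.*

*(b) For all $j$ and $z\perp w_j$,*
$$s_jL(R_{j,z})\le\begin{cases}C|z|^2/\ell,&|z|\le r_0,\\ s_jE_q(R_{j,z})+CF^2|z|^2/\ell,&r_0<|z|\le1/F.\end{cases}$$

**4) Correct the moments.** Applying Lemma 5 to the residual on fresh batches reduces it geometrically. One last batch removes it. For $u=(u_0,\dots,u_k)$ put $V_u(x)=u_0\cdot x+\sum_j\operatorname{sgn}(t_j)\,u_j\cdot x$.

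**Lemma 6.** *With probability at least $0.9$, a batch of $m$ samples has two properties. First, no $V_u$ with $u\ne0$ vanishes on it. Second, every $\beta$ with $|\beta|\le\kappa^4$ equals $\mathbf m(L)$ for some $L(f)=\sum_i\lambda_if(x_i)$ supported on it, such that*
$$\sum_i|\lambda_i|\le\kappa^2,\qquad \sup_{|w|=1}|G_L(w)|\lesssim\kappa^2,\qquad |L(R_{j,z})|\lesssim\kappa|z|^2 .$$

Appendix C.5 combines these lemmas to obtain (2) and deduces Theorem 1 and Corollary 2.

## 4 Necessity of the sample size

**Theorem 7.** *Fix $k$, $\Delta$ and $A$, and let $d\to\infty$ with $n\le Ad$. In each case below, with probability tending to one, no solution of (1) equals $f_*$.*

*(a) The teacher has orthonormal neurons, half of each sign, and $A\le ck^{3/2}$.*

*(b) $k\ge6$, $\Delta\le e^{-C\sqrt{\log k}}$, the teacher is the $\Delta$-separated network of Appendix D.2, and*
$$A\le k^2\Delta^{-3}e^{-C\sqrt{\log k}}.$$

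Since Theorem 1 is linear in $d$ with no factor of $\log d$, part (b) matches it up to $k^{o(1)}\,\mathrm{polylog}(1/\Delta)$.

### 4.1 Proof outline for Theorem 7

In high dimension one can move $w_j$ across the hyperplane of a single sample without changing any other activation. This bounds every weight of every certificate in terms of
$$\tau(x)=\max_{s=\pm1}\ \min_{j:\,s_j=s}|w_j\cdot x| .$$

**Lemma 8.** *Fix a separated teacher with neurons of both signs, and embed it isometrically in $\mathbb R^d$. Let $f_b=\sum_jb_j\sigma(t_j)$, where $s_jb_j\ge0$ for all $j$. If $n\le Ad$ and*
$$4A\,\mathbb E\big[\tau|f_b|\big]<\|b\|_1,$$
*then with probability tending to one as $d\to\infty$, no solution of (1) equals $f_*$.*

Part (a) follows by taking $b_j=s_j$. For part (b) we place up to half of the neurons on a lattice with alternating signs, which makes $f_b$ very small on average. The other neurons make $\tau$ small on the support of $f_b$.

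## 5 Conclusion

**Summary and implications.** Minimum-norm interpolation recovers every separated teacher exactly from a number of samples linear in the dimension, without knowledge of the width. Its worst-case sample complexity is $k^2d\Delta^{-3}$ up to lower-order factors.

**Limitations.** The results concern global minimizers, Gaussian inputs and networks without biases. The lower bound matches the upper bound only for large $d$ and $\Delta\le e^{-C\sqrt{\log k}}$. For constant $\Delta$, a gap remains between $k^{3/2}d$ and $k^2d$.

**Future work.** It would be useful to close this gap, to find the threshold when $k$ is large compared with $d$, and to obtain optimal rates under label noise.

## References

- S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. *ICML*, 2021.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
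- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- E. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
- Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.*, 2012.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- K. Karhadkar, M. Murray and G. Montúfar. Bounds for the smallest eigenvalue of the NTK for arbitrary spherical data of arbitrary dimension. arXiv:2405.14630, 2024.
- B. Neyshabur, R. Tomioka and N. Srebro. In search of the real inductive bias. *ICLR Workshop*, 2015.
- C. Poon, N. Keriven and G. Peyré. The geometry of off-the-grid compressed sensing. *Found. Comput. Math.*, 2023.
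- G. Tang, B. Bhaskar, P. Shah and B. Recht. Compressed sensing off the grid. *IEEE Trans. Inf. Theory*, 2013.
- Y. Wang, Y. Hua, E. Candès and M. Pilanci. Overparameterized ReLU neural networks learn the simplest model: neural isometry and phase transitions. *IEEE Trans. Inf. Theory*, 2025.
- K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. *ICML*, 2017.
- M. Zhou and R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. *NeurIPS*, 2024.
- M. Zhou, R. Ge and C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*, 2021.

## Appendix A. Background material

We use four standard facts (Boucheron et al., 2005, 2013).

**(F1) Symmetrization and contraction.** If each $\phi(x,\cdot)$ is 2-Lipschitz and vanishes at zero, then
$$\mathbb E\sup_{|z|\le r}\big|(\mathbb P_m-\mathbb E)[p(x)\phi(x,z\cdot x)]\big|\lesssim r\sqrt{\mathbb E[p^2|x|^2]/m}.$$

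**(F2) Talagrand's inequality.** Let $Z=\sup_f|(\mathbb P_m-\mathbb E)f|$ over a separable class with $|f|\le B$ and $\mathbb Ef^2\le v$. With probability at least $1-e^{-\ell}$, we have $Z\lesssim\mathbb EZ+\sqrt{v\ell/m}+B\ell/m$.

**(F3) Relative VC bound.** Consider a class of events of VC dimension at most $N$, each of probability at least $\eta\in(0,1/2]$. If $m\ge CN\eta^{-1}\log(1/\eta)$, then with probability at least $1-e^{-cm\eta}$ each has empirical frequency at least $\eta/2$.

**(F4) Gaussian matrices.** An $N\times d$ standard Gaussian matrix has operator norm at most $\sqrt N+\sqrt d+y$ with probability at least $1-e^{-y^2/2}$.

We also truncate Gaussian tails. If $0\le\phi\le e^{O(\ell)}$ and $|u|=1$, then, up to negligible terms,
$$\mathbb E[\phi\,|u\cdot x|]\le\ell\,\mathbb E\phi,\qquad \mathbb E[\phi\,|x|^2]/d\le\ell^2\,\mathbb E\phi. \tag{4}$$

## Appendix B. Preliminaries on a ridge profile

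Let $t,Z$ be independent standard Gaussians. Integration by parts gives
$$\mathbb E[\cos(\omega t)|t|]=-\sqrt{2/\pi}\,\omega^{-2}\big(1+O(\omega^{-2})\big).$$
Hence there is $c_F\asymp F$ such that
$$g(t)=-c_F\int_F^{2F}\cos(\omega t)\,d\omega$$
satisfies $\mathbb E[g(t)|t|]=1$. Note that $|g|\lesssim F^2$.

For unit $v$, put $\Gamma_v(w)=\mathbb E[g(v\cdot x)|w\cdot x|]$, and let $h(r)=\mathbb E[g(t)|t+rZ|]$. If $w$ is a unit vector and the lines through $v$ and $w$ make angle $\theta$, then $\Gamma_v(w)=K(\theta):=\cos\theta\;h(\tan\theta)$.

**Lemma 9.**

*(a) $h$ is decreasing, $h(0)=1$, and $-h'(r)\asymp F^2r$ for $r\le1/F$.*

*(b) If $1\le|w|\le2$ and the lines through $v$ and $w$ make angle at least $\Delta/4$, then $\Gamma_v$ and its first two derivatives are negligible at $w$.*

*(c) $K\le1$, and the negative part of $K$ is negligible. Moreover $K\le1-c$ on $[\theta_0,\pi/2]$, and $-K'(\theta_0)\asymp F$.*

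*Proof.* We have $\partial_r\mathbb E_Z|t+rZ|=\sqrt{2/\pi}\,e^{-t^2/(2r^2)}$. Integrating against $g$ gives
$$-h'(r)=c_F\sqrt{\frac2\pi}\,\frac r{\sqrt{1+r^2}}\int_F^{2F}\exp\Big(-\frac{\omega^2r^2}{2(1+r^2)}\Big)d\omega,$$
which proves (a). With $\hat w=w/|w|$,
$$\mathbb E[\cos(\xi\cdot x)|w\cdot x|]=|w|\,e^{-(|\xi|^2-(\xi\cdot\hat w)^2)/2}\;\mathbb E[\cos((\xi\cdot\hat w)t)|t|].$$
For $\xi=\omega v$ as in (b), the exponential is at most $e^{-c\ell^2}$. Two derivatives cost only a fixed power of $F$, which proves (b). Part (c) follows from (a), (b) and $K'(\theta)=-\sin\theta\,h(\tan\theta)+h'(\tan\theta)/\cos\theta$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3

Let $v_j^\pm=\cos\theta_0\,w_j\pm\sin\theta_0\,\beta_j^\perp/|\beta_j^\perp|$. Omitting terms with zero coefficient, define
$$q=\sqrt e\,|\beta_0|\sin\Big(\frac{\beta_0\cdot x}{|\beta_0|}\Big)+\sum_{j=1}^k\Big[(\beta_j\cdot w_j)\,g(t_j)+\frac{|\beta_j^\perp|}{2|K'(\theta_0)|}\big(g(v_j^+\cdot x)-g(v_j^-\cdot x)\big)\Big].$$
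All coefficients are $O(1)$. The sine is odd, while the other terms and the functions $|w\cdot x|$, $\operatorname{sgn}(t_j)x$ and $R_{j,z}$ are even.

(a) The sine gives $\mathbb E[qx]=\beta_0$. Next, $\mathbb E[g(v\cdot x)\operatorname{sgn}(t_j)x]=\nabla\Gamma_v(w_j)$. This equals $w_j$ for $v=w_j$, and it equals $K(\theta_0)w_j\pm|K'(\theta_0)|\beta_j^\perp/|\beta_j^\perp|$ for $v=v_j^\pm$. So the $j$th bracket contributes exactly $\beta_j$. The other brackets contribute negligibly by Lemma 9(b).

(b) At any unit $w$, at most one bracket contributes non-negligibly to $G_{E_q}$, and $|K|\le1$. The $j$th bracket contributes $O(F^2|z|^2)$ to $E_q(R_{j,z})$, since $\mathbb ER_{j,z}\le|z|^2$. Each other bracket contributes Taylor remainders of functions $\Gamma_v$, which are negligible multiples of $|z|^2$.

(c) Here $q=\sum_js_jg(t_j)$ and $\mathbb E[g(t_j)R_{j,z}]=h(|z|)-1$. The claims follow from Lemma 9 as in (b).

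(d) We have
$$\mathbb E[\cos(\omega v\cdot x)\cos(\omega'v'\cdot x)]=\tfrac12\sum_\pm e^{-|\omega v\pm\omega'v'|^2/2}.$$
Thus $\mathbb Eg(t)^2\lesssim c_F^2F\lesssim F^3$, and distinct brackets have negligible inner products. This bounds $\mathbb Eq^2$. The Fourier representation follows from the definition of $g$. ∎

### C.2 Proof of Lemma 4

Let $Uf(x)=\mathbb E_Zf(\sqrt{1-F^{-2}}\,x+Z/F)$, where $Z\sim\mathcal N(0,I_d)$. This Ornstein–Uhlenbeck operator is positive and self-adjoint, and it preserves Gaussian means. Define
$$S=\sum_{i\ge0}2^{-i}U^i(q^2),\qquad Q=\sqrt{H^2+S}.$$
Then $Q\ge\max(H,|q|)$, $U(Q^2)\le2Q^2$ and $\mathbb ES\lesssim kF^3$.

The operator $U$ shrinks frequencies and does not increase the total variation of a Fourier measure. So $S$ has a Fourier measure on $\{|\xi|\le4F\}$ of total variation $O(k^2F^4)$. The Fourier measure of $Q^2$ has total variation $O(kH^2)$, and in particular $\Lambda:=\sup Q\lesssim\sqrt kH$.

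**Lemma 10.** *For bounded integrable functions $\phi,\psi\ge0$ on $\mathbb R$ and every $j$,*
$$\mathbb E[S\phi(t_j)]\lesssim kF^4\!\int\!\phi,\qquad \mathbb E[Q^2\phi(t_j)]\lesssim H^2\!\int\!\phi, \tag{5}$$
$$\sum_{l\ne j}\mathbb E[Q^2\phi(t_j)\psi(t_l)]\lesssim kFH^2\int\!\phi\int\!\psi . \tag{6}$$

*Proof.* The quantity $|\mathbb E[Se^{i\omega t_j}]|$ is at most $\mathbb ES$, and its integral over $|\omega|>5F$ is negligible. By Fourier inversion, the law of $t_j$ weighted by $S$ has density $O(kF^4)$. This gives (5).

For (6), normalize $\int\psi=1$ and split $\psi$ into its frequencies $|\omega|\le F$ and $|\omega|>F$. The low-frequency part is bounded by $F$ pointwise. By (5), it contributes $O(kFH^2\int\phi)$.

For the high-frequency part, condition on $t_j$ and expand $Q^2$ in its Fourier measure. Let $\Pi$ be the projection onto $w_j^\perp$. Then $|\mathbb E[e^{i\xi\cdot x+i\omega t_l}\mid t_j]|=e^{-|\Pi(\xi+\omega w_l)|^2/2}$. It therefore suffices to show that, for every $\xi$,
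$$\sum_{l\ne j}\int_{|\omega|>F}e^{-|\Pi(\xi+\omega w_l)|^2/2}\,d\omega\lesssim F .$$
Choose a two-dimensional subspace $P$ containing $w_j$ and $\xi$. Then $|\Pi(\xi+\omega w_l)|\ge|\omega|\operatorname{dist}(w_l,P)$, so the terms with $\operatorname{dist}(w_l,P)\ge\Delta/8$ are negligible.

Each remaining term is at most $\sqrt{2\pi}/|\Pi w_l|$. The corresponding lines lie within angle $\Delta/4$ of lines in $P$, and those lines are $\Delta/2$-separated. Hence the $i$th smallest value of $|\Pi w_l|$ among them is at least $ci\Delta$. Their total contribution is $O(\Delta^{-1}\log(ek))=O(F)$. ∎

**Construction.** Define
$$M_j=\{|t_j|\le\kappa Q\},\qquad M=\bigcup_jM_j,\qquad A_j=\{|t_j|\le\kappa H\}\setminus\bigcup_{l\ne j}M_l,\qquad \chi=-H\sum_js_j\mathbf 1_{A_j}.$$
The sets $A_j\subset M_j$ are disjoint.

Since $M_l\subset\{|t_l|\le\kappa\Lambda\}$, we have $U\mathbf 1_M\lesssim k\kappa\Lambda F\lesssim\ell^{-8}$ everywhere. Given $t_j$, each $t_l$ with $l\neq j$ has standard deviation at least $c\Delta$. Thus $\mathbb P(\bigcup_{l\ne j}M_l\mid t_j)\lesssim k\kappa\Lambda/\Delta\lesssim\ell^{-8}$, which proves (c).

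By Cauchy–Schwarz,
$$U(Q\mathbf 1_M)\le\big(U\mathbf 1_M\cdot U(Q^2)\big)^{1/2}\le Q/2 .$$
So the map $\rho\mapsto\mathbf 1_M(q+U\rho)-\chi$ is a $1/2$-contraction on functions supported in $M$, in the norm $\sup|\rho|/Q$. Its fixed point satisfies $|\rho|\le4Q\mathbf 1_M$. Set
$$\lambda=q+U\rho-\rho .$$
Then $\lambda=\chi$ on $M$, and $|\lambda|\le3Q$ everywhere. Consequently $p_j=\lambda\mathbf 1_{M_j^c}$. This gives the pointwise claims in (d), and (5) gives the bound on $\mathbb E[p_j^2\mathbf 1_{|t_j|\le y}]$.

**Estimates.** Let $\psi(t)=\min(1/H,\kappa/|t|)\,\mathbf 1_{|t|\le\kappa\Lambda}$. Then $\mathbf 1_{M_l}\le Q\psi(t_l)$ and $\int\psi\lesssim\kappa\ell$. By (5),
$$\mathbb E|\rho|\le4\sum_l\mathbb E[Q^2\psi(t_l)]\lesssim kH^2\kappa\ell=F\ell^{-3}. \tag{7}$$
Hence $\mathbb E\lambda^2\lesssim\mathbb Eq^2+\Lambda\,\mathbb E|\rho|\lesssim\ell kF^3$, which proves (a).

By self-adjointness, $D(f)=\mathbb E[\rho\,(Uf-f)]$. Let $u$ be a unit vector. For $f=|u\cdot x|$ and $f=u\cdot x$ we have $|Uf-f|\le(1+|u\cdot x|)/F$. For $f=\operatorname{sgn}(t_j)u\cdot x$ we have $|Uf-f|\lesssim1+|u\cdot x|$. Now (4), (7) and the definition of $\|\cdot\|_*$ give (b).

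Finally,
$$|p_j-q|\le|q|\mathbf 1_{M_j}+U|\rho|+4\sum_{l\ne j}Q^2\psi(t_l).$$
We integrate each term over $\{|t_j|\le y\}$.

- The first contributes at most $\mathbb E[|q|Q\psi(t_j)]\lesssim\sqrt{kF^4}\,H\kappa\ell=\kappa H^2\ell^{-3}$, by Cauchy–Schwarz and (5).
- The second contributes $\mathbb E[|\rho|\,U\mathbf 1_{|t_j|\le y}]\lesssim Fy\,\mathbb E|\rho|\lesssim F^2y\ell^{-3}$.
- The third contributes $O(kFH^2y\kappa\ell)=O(F^2y\ell^{-3})$, by (6).

This completes (d). ∎

### C.3 Proof of Lemma 5

(a) By (4) and Lemma 4(a), $\mathbb E[\lambda^2|x|^2]/m\lesssim\ell^{-16}/k$. Apply Chebyshev's inequality to the $k+1$ moments, and (F1) with Markov's inequality to $G_L$. With probability $1-O(\ell^{-7})$, all of them are within $1/\ell$ of their expectations. Lemmas 3(a) and 4(b) then give the claim.

(b) We have
$$s_jL(R_{j,z})=-H\,\mathbb P_m[\mathbf 1_{A_j}R_{j,z}]+s_j\mathbb P_m[p_jR_{j,z}]. \tag{8}$$

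*Samples aligned with $z$.* The batch has $e^{O(d\ell)}$ subsets of size $d$. By (F4), with probability at least $1-e^{-\ell}$, each of them forms a matrix of squared norm $O(d\ell)$. For any $z$, fewer than $d$ samples can then have $|z\cdot x_i|>\ell|z|$, and their values $(z\cdot x_i)^2$ sum to $O(d\ell|z|^2)$. Also,
$$R_{j,z}\le\frac{(z\cdot x)^2}{2|t_j|}. \tag{9}$$
Together with $|p_j|\le3|t_j|/\kappa$, this gives
$$\mathbb P_m\big[|p_j|R_{j,z}\mathbf 1_{|z\cdot x|>\ell|z|}\big]\lesssim\frac{d\ell}{\kappa m}|z|^2\le\ell^{-6}|z|^2 . \tag{10}$$
If $|z|\le r_0$, then $p_jR_{j,z}\ne0$ forces $|z\cdot x|>|t_j|>\kappa H\ge\ell|z|$. So (8) and (10) prove the first case.

*The inserted weight.* For unit $u\perp w_j$, consider the event
$$A_j\cap\{|t_j|\le r_0/2\}\cap\{-\operatorname{sgn}(t_j)\,u\cdot x\ge1\}.$$
By Lemma 4(c), it has probability at least $cr_0$. These events have VC dimension $O(d)$, and $mr_0\ge\ell^6d$, so (F3) applies. On the event with $u=z/|z|$, we have $R_{j,z}\ge|z|$ whenever $|z|\ge r_0$. Put $\alpha=Hr_0=\kappa H^2/\ell$. With probability at least $1-e^{-\ell}$,
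$$H\,\mathbb P_m[\mathbf 1_{A_j}R_{j,z}]\ge c\alpha|z|\qquad\text{for all } j \text{ and }|z|\ge r_0. \tag{11}$$

*The remaining samples.* For $r_0<|z|\le1/F$, choose $r=2^ir_0$ with $r/2<|z|\le r$, and set
$$R^\flat=2\big(\min(-\operatorname{sgn}(t_j)\,z\cdot x,\ \ell r)-|t_j|\big)_+ .$$
This function is at most $2\ell r$ and is supported on $\{|t_j|\le\ell r\}$. It satisfies $0\le R^\flat\le R_{j,z}$, with equality on the right unless $|z\cdot x|>\ell|z|$. Replacing $R_{j,z}$ by $R^\flat$ therefore changes $\mathbb P_m[p_jR_{j,z}]$ by at most the quantity in (10). It changes $E_q(R_{j,z})$ by a negligible multiple of $r^2$.

By Lemma 4(d),
$$|\mathbb E[(p_j-q)R^\flat]|\lesssim\ell r\cdot\ell^{-3}(\kappa H^2+F^2\ell r)=(\alpha r+F^2r^2)/\ell .$$
The same lemma gives $|p_jR^\flat|\lesssim\ell^2r^2/\kappa$ and $\mathbb E(p_jR^\flat)^2\lesssim\ell^3H^2r^3$. With (4), it also gives $\mathbb E[p_j^2|x|^2\mathbf 1_{|t_j|\le\ell r}]\lesssim d\ell^3H^2r$. By (F1) and (F2), with probability at least $1-e^{-\ell}$,
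$$\sup_{|z|\le r}|(\mathbb P_m-\mathbb E)[p_jR^\flat]|\lesssim\ell^2Hr^{3/2}\sqrt{\frac dm}+\frac{\ell^3r^2}{\kappa m}\lesssim\frac{\sqrt\alpha\,r^{3/2}+r^2}\ell\lesssim\frac{\alpha r+r^2}\ell .$$
Take a union bound over the $O(k\ell)$ pairs $(j,r)$. In (8), the errors of order $\alpha r/\ell$ are absorbed by (11), and the others are $O(F^2|z|^2/\ell)$. ∎

### C.4 Proof of Lemma 6

Let $|u|=1$. Testing against $q_u$ gives $\mathbb E[q_uV_u]\ge1/2$ by Lemma 3(a). By Lemma 3(d), it follows that $\mathbb EV_u^2\gtrsim F^{-3}$.

Since $|V_u|\le\sum_j|u_j\cdot x|$, its subgaussian norm is $O(\sqrt k)$. Values above $\ell\sqrt k$ thus contribute negligibly to $\mathbb EV_u^2$, and
$$\mathbb P\big(|V_u|\ge cF^{-3/2}\big)\gtrsim\frac1{\ell^2kF^3}.$$
Let $\Omega=\{\min_j|t_j|>\kappa\}$. Its complement has probability at most $k\kappa$, so the same bound holds after intersecting with $\Omega$. As $V_u$ is linear in $u$, these events have VC dimension $O(kd)$. By (F3) and (F4), with probability at least $0.9$,
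$$\mathbb P_m[|V_u|\mathbf 1_\Omega]\ge\kappa^2|u|\ \text{ for all }u,\qquad \mathbb P_m(z\cdot x)^2\lesssim|z|^2\ \text{ for all }z .$$
The first property follows.

Now consider the functionals with $|\lambda_i|\le\kappa^2\mathbf 1_\Omega(x_i)/m$. Their moment vectors form a compact convex set with support function $\kappa^2\,\mathbb P_m[|V_u|\mathbf 1_\Omega]\ge\kappa^4|u|$. This set contains the ball of radius $\kappa^4$. The stated bounds follow from the second displayed inequality and (9). ∎

### C.5 Proof of Theorem 1 and Corollary 2

Use $\lceil\ell\rceil+1$ independent batches. On the first, apply Lemma 5 to $\beta^*$. On each later batch except the last, let $\beta$ be $\beta^*$ minus the moments of the functional built so far. Unless $\beta=0$, apply Lemma 5 to $\beta/\|\beta\|_*$ and add $\|\beta\|_*$ times the resulting functional.

Each round multiplies $\|\beta\|_*$ by $O(1/\ell)$. So the multipliers after the first round sum to $O(1/\ell)$. The final residual has Euclidean norm $O(\sqrt kFe^{-\ell})\le\kappa^4$, and Lemma 6 removes it. With probability at least $1/2$ all steps succeed, giving $L$ with
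$$\mathbf m(L)=\beta^*,\qquad \sum_i|\lambda_i|\lesssim\sqrt kH=\ell^6k\Delta^{-2}.$$

By Lemmas 3(b) and 5(a), $G_L$ is uniformly within $O(1/\ell)$ of the function in Lemma 3(c). Hence $|G_L(w)|\le1-c$ for $\theta(w)\ge\theta_0$, and $s_jG_L\ge-3/4$ within angle $\theta_0$ of $\pm w_j$. By Lemmas 3 and 5(b),
$$s_jL(R_{j,z})\le C|z|^2/\ell\ \text{ for }|z|\le r_0,\qquad s_jL(R_{j,z})\le0\ \text{ for }r_0<|z|\le1/F .$$
Dividing (3) by $\sqrt{1+|z|^2}$ and using that $G_L$ is even, we obtain (2).

The construction uses $O(\ell m)=O(\ell^{23}k^2d\Delta^{-3})$ samples. We repeat it on $\lceil\log_2(2/\epsilon)\rceil$ disjoint groups. At least one repetition succeeds with probability at least $1-\epsilon$.

Since $L(x)=0$, we have $2L(\sigma(v\cdot x))=G_L(v)$. Thus $2L(f_*)=\|a\|_1$, while (2) gives, for any network $f$,
$$2L(f)=\sum_pb_pG_L(v_p)\le\|b\|_1-c\sum_p|b_p|\,\theta(v_p)^2 .$$
Corollary 2 follows from $|L(f)-L(f_*)|\le\zeta\sum_i|\lambda_i|$.

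If $f$ solves (1), then $L(f)=L(f_*)$ and $\|b\|_1\le\|a\|_1$. So each of its nonzero neurons has $v_p=\pm w_j$ and $\operatorname{sgn}b_p=s_j$ for some $j$. Then $f-f_*$ is a linear function plus a combination of the $|t_j|$, so it has the form $V_u$. It vanishes on the last batch, and therefore $u=0$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Lemma 8

A network equal to $f_*$ has the same gradient jumps as $f_*$. Its total outer weight on $\pm w_j$ is therefore $a_j$, and its cost is at least $\|a\|_1$. So if some solution of (1) equals $f_*$, the optimal value is $\|a\|_1$. This remains true when samples are added, so we may assume $n=\lfloor Ad\rfloor$.

Suppose the optimal value is $\|a\|_1$. Then the label vector divided by $\|a\|_1$ lies on the relative boundary of the convex hull of the vectors $\pm(\sigma(w\cdot x_i))_{i\le n}$ with $|w|=1$. A supporting hyperplane gives weights $\lambda_i$ such that $G(w)=\sum_i\lambda_i\sigma(w\cdot x_i)$ satisfies
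$$|G(w)|\le|w|,\qquad G(w_j)=s_j .$$
Almost surely all $t_{ij}=w_j\cdot x_i$ are nonzero. Hence $G$ is differentiable at $w_j$, and $\nabla G(w_j)=s_jw_j$.

Let $\bar x_i$ be the projection of $x_i$ onto the orthogonal complement of the teacher's span. These vectors are independent of the $t_{ij}$. Let $I=\{i:\min_j|t_{ij}|\le d^{-1/4}\}$, and let $y_i$ be the component of $\bar x_i$ orthogonal to $\{\bar x_{i'}:i'\in I\setminus\{i\}\}$. By Gaussian tail bounds, with probability tending to one, $|I|=o(d)$ and, for all $i,j$,
$$|y_i|^2\ge d/2,\qquad |t_{ij}|\le\log d,\qquad |y_i\cdot x_{i'}|\le|y_i|\log d\ \text{ for } i'\notin I\cup\{i\}.$$

Fix $i$ and $j$, and put $z=-2t_{ij}y_i/|y_i|^2$. Then $z\perp w_j$ and $(w_j+z)\cdot x_i=-t_{ij}$. For $i'\in I\setminus\{i\}$ we have $z\cdot x_{i'}=0$. For every other $i'\ne i$ we have $|z\cdot x_{i'}|\lesssim d^{-1/2}\log^2d$, which is less than $|t_{i'j}|$ for large $d$. Only the activation of $x_i$ changes, so
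$$1+s_j\lambda_i|t_{ij}|=s_jG(w_j+z)\le1+\frac{|z|^2}2\le1+\frac{4t_{ij}^2}d .$$
Taking the best $j$ with $s_j=\operatorname{sgn}\lambda_i$ gives $|\lambda_i|\le4\tau(x_i)/d$. It follows that
$$\|b\|_1=\sum_jb_jG(w_j)=\sum_i\lambda_if_b(x_i)\le\frac4d\sum_i\tau(x_i)|f_b(x_i)| .$$
The right side converges in probability to $4A\,\mathbb E[\tau|f_b|]<\|b\|_1$. So the supposition has probability tending to zero. ∎

### D.2 Proof of Theorem 7

(a) Take $b_j=s_j$. Then $f_b$ has mean zero and $\mathbb Ef_b^2\le k$. The minimum of $k/2$ independent absolute values of standard Gaussians has second moment $O(k^{-2})$. So $\mathbb E[\tau|f_b|]\lesssim k^{-1/2}$, while $\|b\|_1=k$. Lemma 8 gives the claim.

(b) *The teacher.* Choose an even $J\ge2$ with $2J-1\le k/2$ and $\log J\asymp\sqrt{\log k}$. Let $D\ge1$ be the largest integer with $(2J-1)^D\le k/2$. Then $D\lesssim\sqrt{\log k}$ and $J^{-D}\le2^{D+2}J/k$. Put $\delta=2\Delta$ and $B=C_1\delta J\log k$, where $C_1$ is a large constant. The assumption on $\Delta$ gives $B\le1$. Define $c_\nu$ by
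$$\prod_{i=1}^DP(\omega_i)^2=\sum_{\nu\in\{0,\dots,2J-2\}^D}c_\nu e^{\mathrm i\nu\cdot\omega},\qquad P(\omega)=\frac1J\sum_{r=0}^{J-1}(-1)^re^{\mathrm ir\omega}.$$
All $c_\nu$ are nonzero, and $\sum_\nu|c_\nu|=1$.

Write the input as $(t,y,x')$, with $t\in\mathbb R$ and $y\in\mathbb R^D$. The teacher is the sum of
$$f_0(t,y)=\sum_\nu c_\nu\,\sigma(t+\delta\,\nu\cdot y)$$
and $k-(2J-1)^D$ further neurons $\pm\sigma(t+Bx'_l)$, with at least $k/6$ of each sign. All weight vectors have the form $(1,z)$ with $|z|\le1$, and their pairwise distances are at least $\delta$. The teacher is therefore $\Delta$-separated. After normalizing the weight vectors, $f_0=f_b$ with $\|b\|_1\ge1$.

*The size of $f_0$.* For a standard Gaussian $Z$, we claim that
$$\mathbb E|P(\omega Z)|^2\le C\min(\omega^2,1/J). \tag{12}$$
Since $|P(\omega)|=|\sin(J\omega/2)|/(J|\cos(\omega/2)|)\le1$, we have $|P(\omega)|\lesssim|\omega|$, which gives the first bound. On $[-\pi/2,\pi/2]$ we have $|P|^2\le2/J^2$. Partition the rest of the line into periods. The integral of $|P|^2$ over each period is $2\pi/J$. By unimodality, the maxima of the density of $\omega Z$ over these periods sum to $O(1)$. This proves (12).

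Because $P(0)=0$, we have $\sum_\nu c_\nu=0$ and $\sum_\nu c_\nu\nu=0$. Thus $f_0(\cdot,y)$ is supported on $|t|\le T:=2\delta J\|y\|_1$, and $|f_0|\le2T$. Its Fourier transform in $t$ has modulus $\omega^{-2}\prod_i|P(\delta\omega y_i)|^2$. Fourier inversion and (12) give
$$\mathbb E_y\sup_t|f_0(t,y)|\le\delta\,C^D\int\frac{\min(\omega^2,1/J)^D}{\omega^2}\,d\omega\lesssim\delta\,C^DJ^{1/2-D}.$$

*The size of $\tau$.* The coordinates $x'_l$ are independent of $(t,y)$. The further neurons therefore give $\mathbb E[\tau\mid t,y]\lesssim B/k$ for $|t|\le B$, and $\mathbb E[\tau\mid t,y]\lesssim|t|$ otherwise. Hence
$$\mathbb E[\tau|f_0|]\lesssim\frac{B^2}k\,\delta\,C^DJ^{1/2-D}+\mathbb E[T^3\mathbf 1_{T>B}].$$
Since $\mathbb P(\|y\|_1>r)\le2^De^{-r^2/(2D)}$, the last term is $O(\delta^3J^3k^{-2})$ for large $C_1$. Substituting the bounds on $J$ and $D$ yields
$$\mathbb E[\tau|f_0|]\le\Delta^3k^{-2}e^{C\sqrt{\log k}} .$$
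Lemma 8 completes the proof. ∎
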